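# Tight Bounds for Matrix Searching in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of locating the maximum in every row of an $n\times m$ matrix, $2\le n\le m$, when the entries must be queried in $k$ parallel rounds and only queries are counted. For deterministic algorithms we show that $\Theta(mn^{1/k})$ queries are necessary and sufficient on totally monotone matrices, for every $k$. The lower bound holds even for Monge matrices. On arbitrary monotone matrices the deterministic complexity is $\Theta(kmn^{1/k})$ for $k\le\log n$. For randomized algorithms on $n\times n$ totally monotone matrices and fixed $k\ge2$, the complexity is $n^{1+1/(3\cdot2^{k-2}-1)}$ up to polylogarithmic factors. A deterministic algorithm that makes $n\log^{O(1)}n$ queries to an $n\times n$ Monge matrix needs $\Omega(\log n/\log\log n)$ rounds, so the randomized $O(\log\log n)$ time algorithm of Raman and Vishkin has no deterministic counterpart.

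**Key Words.** Totally monotone matrix, Monge matrix, Rounds of queries, Lower bounds, Parallel algorithms, All-farthest neighbors.

## 1. Introduction

Suppose that we want the farthest neighbor of every vertex of a convex $n$-gon. Aggarwal, Klawe, Moran, Shor, and Wilber [1] showed that it is enough to evaluate $O(n)$ distances. They reduced the task to finding the row maxima of a matrix. For $n\times m$ matrices with $n\le m$, they proved that this takes $\Theta(m\log n)$ queries if the matrix is monotone and $\Theta(m)$ queries if it is totally monotone. The linear bound cannot be improved, but their algorithm waits for each comparison before choosing the next. We determine how much of this waiting is necessary, and how much total monotonicity helps when little waiting is allowed.

Several parallel algorithms are known for $n\times n$ totally monotone matrices. Atallah and Kosaraju [3] obtained $O(\log n)$ time with $O(n\log n)$ work. Bradford, Fleischer, and Smid [6] obtained polylogarithmic time with $O(n\sqrt{\log n})$ work. Raman and Vishkin [10] gave a randomized CRCW PRAM algorithm that uses $O(n)$ work and $O(\log\log n)$ time with high probability. Recently Ding [8] gave a deterministic algorithm with $O(n)$ work and $O(\log n)$ span in the binary fork-join model, and hence with $O(\log n)$ rounds of queries. For a prescribed number $k$ of rounds, multiway divide-and-conquer uses $O(kn^{1+1/k})$ queries. Kenneth-Mordoch and Krauthgamer [9] use this method to find minimum cuts with few rounds of cut queries.

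Less is known about lower bounds. The span in [8] is optimal because it takes logarithmic time to fork $n$ tasks, which says nothing about rounds of queries. Ding also proves a logarithmic round lower bound for a subproblem, finding an approximate median with linearly many threshold queries [8, Proposition 3.2], and points out that matrix searching permits comparisons that this bound does not cover. We know of no earlier tight tradeoff between rounds and queries for the matrix problem itself.

Here we obtain the following bounds on the number of queries in $k$ rounds.

| Algorithms | Matrices | Range | Queries |
|---|---|---|---|
| deterministic | monotone | $2\le n\le m$, $k\le\log n$ | $\Theta(kmn^{1/k})$ |
| deterministic | totally monotone, or Monge | $2\le n\le m$, all $k$ | $\Theta(mn^{1/k})$ |
| randomized | totally monotone | $n=m$, fixed $k\ge2$ | $\tilde\Theta\big(n^{1+1/(3\cdot2^{k-2}-1)}\big)$ |

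The constants in the first two lines are absolute, and the tilde hides a factor $\log^{O(k)}n$. In each line the upper and lower bounds use exactly the same number of rounds. Thus total monotonicity saves a factor of $\Theta(k)$ in $k\le\log n$ rounds, and the gap found in [1] is the case $k=\lfloor\log n\rfloor$. Randomization saves at most a constant factor in two rounds, but in three rounds it lowers the exponent from $4/3$ to $6/5$.

The paper has seven sections. Section 2 defines the model, and Section 3 proves the lower bound for monotone matrices. Section 4 gives the deterministic algorithm for totally monotone matrices, and Section 5 gives the matching lower bound. Section 6 treats randomized algorithms. Section 7 applies the results to parallel computation and to farthest neighbors in a normed plane.

## 2. The Matrix Problem in Rounds

Let $A$ be a real $n\times m$ matrix. Column $j$ *beats* column $j'$ in row $i$ if $A(i,j)>A(i,j')$, or if these entries are equal and $j<j'$. The column that beats all others is the *winner* of the row, and the *maximum problem* asks for all the winners.

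The matrix is *monotone* if the winner is a nondecreasing function of the row, and *totally monotone* if the same is true of every submatrix. We call it *Monge* if
$$A(i,j)+A(i',j')\ge A(i,j')+A(i',j)\qquad(i<i',\ j<j').$$
It suffices to check this inequality for adjacent rows. Monge matrices are totally monotone. We use total monotonicity in the following form.

FACT 2.1 (see [1, Lemma 4.1]). *Let $A$ be totally monotone and $j<j'$. If $j$ beats $j'$ in some row, it does so in all earlier rows. If $j'$ beats $j$ in some row, it does so in all later rows.*

In each round, an algorithm names a set of entries, chosen using the answers from earlier rounds, and receives their values. A *$k$-round algorithm* outputs the winners after $k$ rounds. Its cost is the worst-case total number of queries. Computation between rounds is not counted, although it takes polynomial time in all our algorithms. A randomized algorithm may err with probability at most $1/3$ on each input. Logarithms are to base 2.

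We need a standard interpolation step (compare [1], [2]).

LEMMA 2.2. *Let $n\le m$ and $1\le d\le m$, and suppose that the winners of the rows divisible by $d$ are known.*

(a) *If $A$ is monotone, the other winners can be found in one round with at most $2dm$ queries.*

(b) *If $A$ is totally monotone, they can be found in $O(d)$ rounds with $O(m)$ queries.*

PROOF. The other rows form at most $n/d+1$ strips of fewer than $d$ rows each. The winners of a strip lie between the known winners on either side of it, and these column ranges have total width at most $m+n/d\le2m$. For (a), query the ranges completely.

For (b), cut the ranges into $O(m/d)$ pieces of width at most $d$. Run the sequential algorithm of [1] on all pieces at the same time, and query the maxima that it finds. Each piece takes $O(d)$ queries. □

Take $d=\lceil n^{1/k}\rceil$, query the rows divisible by $d^{k-1}$ completely, and apply part (a) $k-1$ times. This is the multiway divide-and-conquer algorithm. It solves the problem on monotone matrices in $k$ rounds with $O(kmn^{1/k})$ queries.

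## 3. An $\Omega(kmn^{1/k})$ Lower Bound for Arbitrary Monotone Matrices

We show that divide-and-conquer is optimal for monotone matrices. As in [1, Section 3], the adversary splits the matrix at an unqueried column and continues in two lightly queried submatrices. Here the heights of these submatrices depend on the number of queries in the round.

THEOREM 3.1. *Let $2\le n\le m$ and $1\le k\le\log n$. Every deterministic $k$-round algorithm for the maximum problem on monotone $n\times m$ matrices has cost at least $k(m-1)n^{1/k}/288$.*

PROOF. With any number of rounds, $\frac14(m-1)\log n$ queries are necessary [1, Section 3]. This proves the theorem when $n^{1/k}<72$, so assume $n^{1/k}\ge72$. Put $h_0=\lfloor\log n\rfloor$.

The adversary keeps a monotone matrix, whose entries are at most $t$ before round $t$, and a set of *boxes*. A box consists of $2^h$ consecutive rows, $h\ge1$, and the $s\ge1$ columns strictly between two columns $a<b$. It must satisfy two conditions:

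1. The winner is $a$ in the upper half of its rows and $b$ in the lower half.
2. Fewer than $s$ of its entries have been queried.

Different boxes share no rows or columns. Initially column 1 has value 1 in the first $2^{h_0-1}$ rows, column $m$ has value 1 in the remaining rows, and all other entries are 0. There is one box, with $h=h_0$ and $s=m-2$.

On receiving the $q_t$ queries of round $t$, the adversary replaces each box by at most two children. By condition 2, the box has a column $c$ in which none of its entries was queried before round $t$. The columns of the box on the two sides of $c$ form its left and right *parts*.

Consider a nonempty part with $s'$ columns, in which $z$ entries of the box are queried in rounds $1,\dots,t$. Let $g\ge1$ be the least integer with $z<2^{g-1}s'$. Then
$$2^g\le2+4z/s'.\tag{1}$$
If $g\ge h$, the part has no child. Otherwise take the upper half of the rows for a left part, or the lower half for a right part, and cut it into $2^{g-1}$ strips of height $2^{h-g}$. In some strip the part has fewer than $s'$ queried entries. That strip, with the columns of the part, is the child.

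The adversary now raises column $c$ to the value $t+1$ on an interval of rows. The interval starts with the lower half of the left child, or at the top of the box if there is no left child. It ends with the upper half of the right child, or at the bottom of the box if there is no right child. The matrix stays monotone, no earlier answer changes, and the children are boxes. The queries of round $t$ are answered from the new matrix.

No box can remain after round $k$. Otherwise we could raise one of its unqueried columns on all its rows, and obtain a monotone matrix with the same answers and different winners.

Consider the sum of $sh$ over all boxes. It starts at $(m-2)h_0$ and ends at 0. Each of the at most $2^k-1$ columns $c$ lowers it by at most $h_0$. Each nonempty part lowers it by at most $s'g$, whether or not it has a child. In round $t$ the numbers $s'$ sum to at most $m$, and the numbers $z$ sum to at most $m+q_t$. By (1) and concavity, the parts therefore account for a decrease of at most $m\log(6+4q_t/m)$. With $Q=\sum_t q_t$, a second use of concavity gives
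$$(m-2^k-1)h_0\le km\log\Big(6+\frac{4Q}{km}\Big).$$
Since $k\le h_0$, we have $2^k/k\le2^{h_0}/h_0\le m/h_0$, so $(2^k+1)h_0/(km)\le3/2$. Hence
$$6+\frac{4Q}{km}\ge2^{h_0/k-3/2}\ge\frac{n^{1/k}}6 .$$
As $n^{1/k}\ge72$, this yields $Q\ge kmn^{1/k}/48$. □

## 4. An Algorithm with $O(mn^{1/k})$ Queries for Wide Totally Monotone Matrices

To save a factor of $k$, we let $k$ neighboring columns share the queries that divide-and-conquer would spend on one. A row gets a weight that is exponential in the number of these columns that may still win it. This resembles Berlekamp's weighting for search with lies [4]. The sharing works well while the columns remain candidates in a common row. When they do not, we shall be able to eliminate columns, and the eliminations pay for the extra queries.

We begin with a lemma on intervals. Let $\mathcal I$ be a finite family of nonempty integer intervals, with repetitions allowed. Let $w(x)$ be the number of members containing $x$, and put
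$$\Phi(\mathcal I)=\sum_{x:\,w(x)\ge1}4^{w(x)}.$$
Let $\nu(\mathcal I)$ be the largest number of pairwise disjoint members. For intervals, this is also the least number of points that meet all members.

Suppose that some points are *marked* in each member, separately for each. A *refinement* replaces each member, called the parent, by any number of pairwise disjoint subintervals that avoid the parent's marks.

LEMMA 4.1. *For every $\Delta>0$ one can place at most $2\Phi(\mathcal I)/\Delta$ marks so that every refinement $\mathcal I'$ satisfies*
$$\Phi(\mathcal I')\le8\Delta\,\nu(\mathcal I').$$
*When $\Delta=1$, every point of every member is marked.*

PROOF. Divide $\mathcal I$ into layers $1,2,\dots$ as follows. From the members not yet used, choose a minimal subfamily with the same union, and make it the next layer. By minimality, a point lies in at most two members of a layer. A point covered by layer $r$ is covered by every earlier layer.

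Give the point $x$ of a member of layer $r$ the mass $4^{w(x)}/(2^r\Delta)$. The total mass is at most $2\Phi(\mathcal I)/\Delta$. Scan each member in increasing order, adding up the masses. Whenever the sum reaches at least 1, mark the current point and reset the sum. The number of marks is at most the total mass, and every unmarked subinterval has mass less than 1. If $\Delta=1$, every mass is at least 1, because $r\le w(x)$.

Let $\mathcal I'$ be a refinement, with counting function $w'$. For $J\in\mathcal I'$ let $r(J)$ be the layer of its parent. Given a point $x$ covered by $\mathcal I'$, choose $J\ni x$ with $r(J)$ least. Each earlier layer has a member that contains $x$ but has no child containing $x$. Hence $w'(x)\le w(x)-r(J)+1$, and
$$\Phi(\mathcal I')\le\sum_{J\in\mathcal I'}4^{1-r(J)}\sum_{x\in J}4^{w(x)}\le\sum_{J\in\mathcal I'}4^{1-r(J)}\,2^{r(J)}\Delta=4\Delta\sum_{J\in\mathcal I'}2^{-r(J)}.$$
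The members of $\mathcal I'$ through a fixed point have distinct parents, at most two in each layer. They therefore contribute at most 2 to the last sum. Since $\nu(\mathcal I')$ points meet all members, the sum is at most $2\nu(\mathcal I')$. □

Now let $A$ be totally monotone. Suppose that $(x,j)$ and $(x,j')$ have been queried and that $j'$ beats $j$ in row $x$. If $j'<j$, declare the entries $(i,j)$ with $i\le x$ *dead*. If $j'>j$, declare those with $i\ge x$ dead. Entries not declared dead in this way are *live*. By Fact 2.1, the winning entry of a row is always live. The live rows of column $j$ form an interval $I_j$, and each row has at most one entry that is both queried and live.

A *segment* of column $j$ is a maximal interval of rows in which its entries are live and unqueried. When no segments remain, each row has exactly one live entry, and the problem is solved. Divide the columns into $M=\lceil m/k\rceil$ *blocks* of at most $k$ consecutive columns. Let $\mathcal I_B$ be the family of segments of the columns in block $B$.

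Columns $j<j'$ form an *inversion* if $I_j$ and $I_{j'}$ are nonempty and $\max I_{j'}\le\min I_j$. Querying both in row $\min I_j$ makes one of the two intervals empty. This way of eliminating columns, together with a pigeonhole argument on rows, is also used in [6] and [8].

LEMMA 4.2. *If some maximal set of column-disjoint inversions has size $\kappa$, then*
$$\sum_B\nu(\mathcal I_B)\le M+3n+2\kappa .$$

PROOF. Choose $\nu(\mathcal I_B)$ pairwise disjoint segments in each block $B$. A segment that is not the whole of its $I_j$ lies immediately above or below a queried live entry, so there are at most $2n$ such segments. Discard them. Next discard the at most $2\kappa$ remaining segments whose columns belong to the given inversions. What is left are intervals $I_j$ which, by maximality, satisfy
$$\min I_j<\max I_{j'}\qquad\text{whenever }j<j'.$$
Finally discard the bottommost remaining interval of each block.

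We claim that the intervals still left have distinct last rows, so that there are at most $n$ of them. Within a block this follows from disjointness. Otherwise let $j$ lie in an earlier block than $j'$, and let $I_l$ be the interval discarded last from the block of $j$. Then $\max I_j<\min I_l<\max I_{j'}$. □

Put $\beta=4n^{1/k}$ and $\Delta_t=\beta^{k-t}$. The algorithm is as follows.

> *NARROW*$(A,k)$
>
> **for** $t=1,\dots,k$ **do**
>
> 1. For each block $B$, mark $\mathcal I_B$ by Lemma 4.1 with $\Delta=\Delta_t$.
> 2. Choose a maximal set of column-disjoint inversions.
> 3. In one round, query the marked entries and the two entries that settle each chosen inversion.
>
> **return** the live entry of each row

THEOREM 4.3. *NARROW solves the maximum problem on a totally monotone $n\times m$ matrix in $k$ rounds with $O(n^{1/k}(m+kn))$ queries.*

PROOF. Since $\Delta_k=1$, no segment survives round $k$, so the output is correct.

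Let $\Phi_t$ and $\nu_t$ be the sums of $\Phi(\mathcal I_B)$ and $\nu(\mathcal I_B)$ over all blocks at the start of round $t$. Let $\kappa_t$ be the number of inversions chosen in that round. We have
$$\Phi_t\le8\Delta_{t-1}\nu_t .$$
For $t=1$ this holds because $\Phi_1\le M\,4^kn=\nu_1\Delta_0$. For $t>1$ it follows from Lemma 4.1, since the segments of a block after a round are a refinement of its segments before the round.

The number of queries in round $t$ is therefore at most
$$2\Phi_t/\Delta_t+2\kappa_t\le16\beta\nu_t+2\kappa_t\le16\beta(M+3n+2\kappa_t)+2\kappa_t ,$$
by Lemma 4.2. Each chosen inversion eliminates a column, so $\sum_t\kappa_t\le m$. Also $kM\le m+k$. The total is at most $16\beta(3m+4kn)+2m$. □

The term $kn$ can be removed by first solving a subset of the rows.

THEOREM 4.4. *For $2\le n\le m$ and every $k\ge1$, the maximum problem on totally monotone $n\times m$ matrices has a deterministic $k$-round algorithm of cost $O(mn^{1/k})$.*

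PROOF. The case $k=1$ is trivial. We may assume $k\le\log n$, since the bound is already $O(m)$ for $k=\lfloor\log n\rfloor$. Put $b=n^{1/k}$.

Suppose that $b\ge k$. At most $n/b=b^{k-1}$ rows are divisible by $\lceil b\rceil$. *NARROW* solves them in $k-1$ rounds with $O(b(m+kn/b))=O(bm)$ queries. Lemma 2.2(a) finishes in one more round with $O(bm)$ queries.

Suppose that $b<k$. If $k$ is bounded by a constant then so is $n$, and we query everything. Otherwise let $d=\lceil\sqrt k\rceil$. Once the rows divisible by $d^2$ are solved, two applications of Lemma 2.2(b) finish with $O(m)$ queries in $\ell=O(\sqrt k)$ rounds, and we may assume $\ell\le k/2$. There are at most $n/k$ such rows, so *NARROW* solves them in $k-\ell$ rounds with $O(mn^{1/(k-\ell)})$ queries. Finally,
$$n^{1/(k-\ell)}\le b^{1+2\ell/k}\le b\,k^{2\ell/k}=O(b).\qquad\square$$

## 5. A Matching Lower Bound for Monge Matrices

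The adversary in this section keeps a shrinking interval of rows and gives up every column that is queried inside it. This counting scheme is the one Ding uses for threshold queries [8, Proposition 3.2].

The difficulty is to supply numerical answers. In a Monge matrix, the increments of two columns bound the increments of every column between them. Abandoned columns, which the algorithm may read in full, can therefore reveal information about the others. We place the rows at the points of a Cantor-like set, so that the hidden information fits in the slack of the Monge inequalities.

Let $K=\lfloor n^{1/k}\rfloor$ and $L=50mnK$. Number the rows from 0. Write row $i$ as a string $i_1\cdots i_k$, where $i=\sum_t i_tK^{k-t}$, $i_1\ge0$, and $0\le i_t<K$ for $t\ge2$. Put
$$s(i)=\sum_{t=1}^k i_tL^{k+1-t}.$$

A *label* is a string of between 1 and $k$ digits from $\{0,\dots,K-1\}$. Given a row $i$ and a label $z$, take the shortest prefix of $z$ that is not a prefix of $i$, or $z$ itself if there is none. Let $\alpha(i,z)$ be the last row that begins with this string. Labels $z_1,\dots,z_m$ define the matrix
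$$A(i,j)=j\,\big(s(i)-s(\alpha(i,z_j))\big).\tag{2}$$
Let $\mathcal H$ be the finite family of all matrices obtained from (2) by adding 1 to at most one entry. Their entries are integers of $O(k\log(mn))$ bits.

LEMMA 5.1. *The function $s$ is increasing, and every $A\in\mathcal H$ satisfies*
$$\left|\frac{A(i+1,j)-A(i,j)}{s(i+1)-s(i)}-j\right|<\frac1{8n}.\tag{3}$$
*In particular, $A$ is Monge.*

PROOF. Let $i$ and $i+1$ first differ in digit $t$, and put $U=L^{k+1-t}\ge L$. The digits after the $t$th contribute between 0 and $2KU/L$ to any value of $s$. Thus $s(i+1)-s(i)\ge U/2$.

Compare the prefixes of $z_j$ that define $\alpha(i,z_j)$ and $\alpha(i+1,z_j)$. If either has length less than $t$, they are equal, because $i$ and $i+1$ share their first $t-1$ digits. Otherwise they agree in their first $t$ digits. In both cases the two values of $s\circ\alpha$ differ by at most $2KU/L$.

Allowing for the added 1, the left side of (3) is at most
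$$\frac{2mKU/L+1}{U/2}\le\frac{6mK}L<\frac1{8n}.$$
Hence $A(i+1,j)-A(i,j)$ increases with $j$, which is the Monge condition. □

THEOREM 5.2. *Let $n,m\ge2$ and $k\ge1$. Every deterministic $k$-round algorithm that solves the maximum problem on the Monge matrices in $\mathcal H$ makes at least $(m-1)\lfloor n^{1/k}\rfloor$ queries on one of them.*

PROOF. The adversary chooses a row $x=x_1\cdots x_k$, one digit per round. Initially no column has a label.

On receiving the $q_t$ queries of round $t$, it picks $x_t\in\{0,\dots,K-1\}$ so that at most $q_t/K$ of them lie in rows beginning with $x_1\cdots x_t$. Every unlabeled column containing such a query receives the label $x_1\cdots x_t$. After round $k$, the columns that are still unlabeled are called *free* and receive the label $x$.

The adversary answers according to (2). This is possible even for a query $(i,j)$ of round $t$ whose column is still unlabeled. In that case $x_1\cdots x_t$ is a prefix of the eventual label $z_j$ and is not a prefix of $i$, so $\alpha(i,z_j)$ is already determined.

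Suppose that fewer than $(m-1)K$ queries are made. Then at least two columns are free, and no free column has been queried in row $x$. Every label is a prefix of $x$, so $\alpha(x,z_j)\ge x$ and $A(x,j)\le0$ for all $j$, with equality for free columns. Adding 1 to the entry in row $x$ of either free column makes that column the winner of row $x$. The two resulting matrices belong to $\mathcal H$ and agree with every answer, so the algorithm errs on one of them. □

## 6. Tight Exponents for Randomized Algorithms

Fix $k\ge2$ and put $a=3\cdot2^{k-2}-1$. Constants in this section may depend on $k$. For a parameter $p$, define
$$w_{k-2}=p^2,\qquad w_{t-1}=p\,w_t^2\quad(1\le t\le k-2).$$
Then $w_0=p^a$.

THEOREM 6.1. *For fixed $k\ge2$, randomized $k$-round algorithms for the maximum problem on totally monotone $n\times n$ matrices need $\Omega(n^{1+1/a})$ queries, and $n^{1+1/a}\log^{O(k)}n$ queries suffice.*

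PROOF. *The lower bound.* For the first $k-2$ rounds we hide subproblems along a diagonal, as in lower bounds for parallel merging [5]. For the last two rounds we hide a short interval in one column.

Let $p\ge3$ be an integer and $\varepsilon=1/(w_0+1)$. We construct a random matrix $A_0$. A box of level $t$ has $w_t$ columns and $2^{k-1-t}w_t$ rows, and the whole matrix is the box of level 0.

For $1\le t\le k-2$, fill each box of level $t-1$ as follows. Let $g=pw_t$. Cut its columns into $g$ equal groups and its rows into $2g$ equal strips. Choose $\sigma\in\{1,\dots,g\}$ uniformly. For each $v$, group $v$ and strip $v+\sigma$ form a box of level $t$. In a column $j$ of that group, the entries above the new box equal $2t-\varepsilon j$, and those below it equal $2t+\varepsilon j$.

In each box of level $k-2$, cut the rows into $p$ strips of $2p$ rows and choose one *special* strip uniformly. In column $j$, the entries above this strip equal $2(k-1)-\varepsilon j$, and the others equal $2(k-1)+\varepsilon j$. All random choices are independent.

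Independently of $A_0$, choose a uniform column $j^*$ and a uniform $y\in\{1,\dots,p\}$. Let $T$ be the part of column $j^*$ in its special strip. Form $A_1$ and $A_2$ by raising, respectively, the first $2y-1$ and the first $2y$ entries of $T$ to the value $2k$. These matrices differ in one entry $e$. They have different winners in the row of $e$ unless $j^*$ is the last column of its box of level $k-2$, an event of probability $1/p^2$.

All three matrices are totally monotone. In a box of level $k-2$, the left one of any two columns wins until the special strip begins, or until its own raised entries end, and it loses afterward. Now consider columns $j<j'$ in a box of level $t-1$, and note that all entries in its subboxes exceed $2t+1$. If the columns are in the same group, then $j$ beats $j'$ above their subbox, $j'$ beats $j$ below it, and induction applies inside it. If they are in different groups, then $j$ beats $j'$ exactly in the rows above the subbox of $j'$.

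Fix a deterministic $k$-round algorithm of cost $Q$, and run it on $A_0$. Let $B_t$ be the box of level $t$ that contains column $j^*$ for $t\le k-2$. Put $B_{k-1}=T$ and $B_k=\{e\}$. These sets are nested. Call round $t$ *lucky* if it queries $B_t$. We claim that round $t$ is the first lucky round with probability at most $Q/(pw_0)$.

Let $t\le k-2$. If no earlier round was lucky, then $B_{t-1}$ has not been queried before round $t$. Fix a box $B$ of level $t-1$, identified by its columns, and condition on all choices in $A_0$ other than those made inside $B$. This determines whether $B$ is unqueried before round $t$. If it is, the queries of round $t$ are determined too. Each such query in $B$ falls in a box of level $t$ with probability at most $1/(pw_t)$, and that box contains $j^*$ with probability $w_t/w_0$. Taking expectations and summing over $B$ proves the claim.

For $t=k-1$ the same argument applies, with probability $1/p$ for the special strip and $1/w_0$ for the column. For $t=k$, condition on $A_0$. Each query then equals $e$ with probability at most $1/(pw_0)$.

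If no round is lucky, the first $k-1$ rounds miss $T$. The algorithm then makes the same queries on $A_0$, $A_1$, and $A_2$, and none of them is $e$. It therefore gives the same output on $A_1$ and $A_2$. When the input is one of these two, chosen by a fair coin, the error probability is at least
$$\frac12\Big(1-\frac{kQ}{pw_0}-\frac1{p^2}\Big).$$
This exceeds $1/3$ if $Q\le p^{a+1}/(5k)$. By averaging, the same bound holds for randomized algorithms.

Finally, take the largest $p$ with $2^{k-1}p^a\le n$. Pad the matrix to size $n\times n$ by repeating its last row and appending columns of zeros. This gives the bound $\Omega(n^{1+1/a})$.

*The upper bound.* We compare each column with the winners of a random sample of columns, as do Raman and Vishkin [10] (see also [7]). The comparison would ordinarily need a round of its own. We avoid that round by preparing for all of its $O(\log n)$ relevant outcomes at once.

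Let $p=n^{1/a}$ and $w_{k-1}=p$. For $1\le t\le k-1$ put $G_t=w_{t-1}/w_t$, and let $S_t$ be an independent sample containing each column independently with probability $\pi_t$. Here $\pi_t=1/w_t$ for $t\le k-2$ and $\pi_{k-1}=1$, so that $\pi_tG_t=p$ for every $t$.

We first define a tree and then explain how to explore it. A node $v$ has an interval $D_v$ of rows and a set $C_v$ of columns. The root, at level 0, has all rows and columns. Each column belongs to at most one node of each level, and all rows that it wins lie in that node's interval. Nodes with empty intervals are discarded together with their columns.

Let $v$ have level $t-1$, and put $\delta=\lceil|D_v|/G_t\rceil$. The multiples of $\delta$ in $D_v$ are its *grid rows*. For a grid row $y$, let $c(y)$ be the best column of $S_t\cap C_v$ in that row. If this set is empty, let $c(y)=0$, a dummy column that beats nothing. The function $c$ is nondecreasing. A column *survives* at $y$ if $y$ is a grid row and $c(y)$ does not beat it there.

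For any column $j$, let $y_j$ be the largest multiple of $\delta$ that either precedes $D_v$ or is a grid row $y$ with $c(y)<j$. Let $\rho_j$ be the least of $\delta,2\delta,4\delta,\dots$ for which $j$ survives at neither $y_j-\rho_j$ nor $y_j+\rho_j$. There are $O(\log n)$ possible values. By Fact 2.1, the rows of $D_v$ won by $j$ lie strictly between $y_j-\rho_j$ and $y_j+\rho_j$.

For each possible value $\rho$ and each integer $u$, node $v$ has a child whose interval consists of the rows of $D_v$ strictly between $(u-1)\rho$ and $(u+2)\rho$. A column $j\in C_v$ goes to the child with $\rho=\rho_j$ and $u=\lfloor y_j/\rho_j\rfloor$. Each row of $D_v$ lies in $O(\log n)$ children, so the intervals of level $t$ have total length $O(n\log^tn)$.

Let $X_t$ be the sum of $|C_v||D_v|$ over the nodes of level $t$. If $\rho_j>\delta$, then $j$ survives at a grid row $y$ at distance $\rho_j/2$ from $y_j$. In row $y$ it is at least as good as every column of $S_t\cap C_v$. By Fact 2.1, it then survives at all grid rows in $[y,y_j]$ if $y<y_j$, and at all those in $(y_j,y]$ if $y>y_j$. Hence
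$$\rho_j\le\delta+2\delta\cdot(\text{number of grid rows at which }j\text{ survives}).$$

The sample $S_t$ is independent of the nodes of level $t-1$. The $\ell$th best column of $C_v$ in a grid row survives with probability $(1-\pi_t)^{\ell-1}$, so the expected number of survivors in that row is at most $1/\pi_t$. There are at most $2|D_v|/\delta$ grid rows, and the child receiving $j$ has at most $3\rho_j$ rows. Therefore
$$\mathbf E X_t\le\frac{3\,\mathbf EX_{t-1}}{G_t}+3n+O\Big(\frac{n\log^{t-1}n}{\pi_t}\Big).$$
Since $X_0=nw_0$ and $1/\pi_t\le w_t$, induction gives $\mathbf EX_t=O(nw_t\log^tn)$.

It remains to schedule the queries. Before round $t\le k-1$, we shall know the columns $c(y)$ and their values in the rows $y$ at every node of level at most $t-2$. At such a node $y_j$ can be computed without querying column $j$. This leaves $O(\log n)$ possible children for $j$, and $O(\log n)$ specified entries of column $j$ decide among them. So $j$ has $O(\log^{t-1}n)$ possible paths from the root to level $t-1$.

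In round $t$, for each $j\in S_t$ and each of its possible paths, query the deciding entries along the path and the grid rows of the last node. The answers show which path $j$ takes, and they give its values at the grid rows of its true node. They thus determine $c(y)$ at every node of level $t-1$. The expected cost of the round is $O(n\pi_tG_t\log^tn)=O(np\log^tn)$.

Since $S_{k-1}$ contains every column, after round $k-1$ we know the node of level $k-1$ of every remaining column. In round $k$, query each such column on the whole interval of its node. This costs $X_{k-1}$, whose expectation is $O(np\log^kn)$. Every winning entry has now been queried, so the best queried entry of each row is its maximum. By Markov's inequality, stopping at three times the bound on the expected cost gives error probability at most $1/3$. □

## 7. Applications of the Bounds

### 7.1. Parallel Matrix Searching

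A deterministic PRAM algorithm that accesses the matrix one entry at a time and runs for $T$ steps is a $T$-round algorithm. Its cost is at most its work, whatever its instruction set or rule for concurrent writes.

COROLLARY 7.1. *A deterministic algorithm that solves the maximum problem on $n\times n$ Monge matrices with at most $Cn$ queries needs at least $\log n/\log(4C)$ rounds. There is an absolute constant $c$ such that, for $C\ge2c$, at most $Cn$ queries in $\lceil\log n/\log(C/c)\rceil$ rounds suffice for all totally monotone $n\times n$ matrices.*

PROOF. Theorem 5.2 gives $Cn\ge(n-1)\lfloor n^{1/k}\rfloor\ge n^{1+1/k}/4$. The second statement follows from Theorem 4.4. □

Thus linear work requires $\Omega(\log n)$ time, and the number of rounds in Ding's algorithm [8] is optimal up to a constant factor even when creating tasks is free. With $n\log^{O(1)}n$ processors, deterministic time $\Omega(\log n/\log\log n)$ is required. This is to be compared with the randomized $O(\log\log n)$ time and linear work of [10].

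### 7.2. Farthest Neighbors in a Normed Plane

The reduction in [1, Section 2] turns the all-farthest-neighbors problem for a convex $N$-gon into the maximum problem for a totally monotone $N\times(2N-1)$ matrix. It rests on the triangle inequality at the crossing point of two diagonals, so it is valid for every norm. Suppose that the norm is available only through queries for distances between vertices. Theorem 4.4 then finds all farthest neighbors in $k$ rounds with $O(N^{1+1/k})$ queries. This is optimal even if the polygon is known in advance.

THEOREM 7.2. *For all $n\ge2$ and $k\ge1$ there is a convex $2n$-gon with the following property. Every deterministic $k$-round algorithm that finds its farthest neighbors under an unknown norm, by querying distances between vertices, has cost at least $(n-1)\lfloor n^{1/k}\rfloor$.*

PROOF. Take the family $\mathcal H$ of Section 5 with $m=n$. Define $g_0=0$ and $g_{i+1}=g_i+\frac{i}{4n}(s(i+1)-s(i))$. For large numbers $D$ and $H$, put
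$$p_i=(-s(i),\,g_i)\quad(0\le i<n),\qquad q_j=(Dj,\;H-Dj^2/2)\quad(1\le j\le n).$$
The $p_i$ form a strictly convex chain and the $q_j$ form a strictly concave chain. For fixed $D$ and large $H$, they are the vertices of a convex polygon.

For $A\in\mathcal H$, consider the points
$$\big(Dj+s(i),\;A(i,j)+g_i+Dj^2/2\big),\tag{4}$$
ordered first by $j$ and then by $i$. For fixed $j$, inequality (3) shows that the slopes between consecutive points increase strictly and lie within $1/4$ of $j$. The slope from the last point for $j$ to the first point for $j+1$ tends to $j+1/2$ as $D\to\infty$. Since $\mathcal H$ is finite, we can fix $D$ so that, for every $A\in\mathcal H$, the points (4) form a strictly convex chain with slopes between 0 and $n+1$.

Let $u_{ij}=(q_j-p_i)/(H+A(i,j))$. As $H\to\infty$, these points tend to $(0,1)$, and their images under the map $(\xi,\eta)\mapsto(H\xi,H(1-\eta))$ tend to the points (4). This map only changes the signs of slopes. So for large $H$ the $u_{ij}$ form a strictly concave chain near $(0,1)$, with slopes between $-(n+1)$ and 0.

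Put $\lambda=1/(2n+4)$. The lines from $(0,1)$ to $(\pm\lambda,1/2)$ have slopes $\mp(n+2)$. Hence, for one sufficiently large $H$ and every $A\in\mathcal H$, all the $u_{ij}$ lie on the boundary of the convex hull of the points $\pm u_{ij}$ and $(\pm\lambda,\pm1/2)$. This hull has vertical sides at $\xi=\pm\lambda$. Take it as the unit ball of a norm.

In this norm the distance from $p_i$ to $q_j$ is $H+A(i,j)$. A segment joining two vertices of the same chain has slope at most $n$ in absolute value. Its length is therefore its horizontal extent divided by $\lambda$, which depends on neither $A$ nor $H$. For large $H$, the farthest neighbors of $p_i$ are thus the $q_j$ that maximize $A(i,j)$, and each distance query can be answered with at most one query to $A$. The two matrices at the end of the proof of Theorem 5.2 have different unique maxima in row $x$, so that proof applies. □

Theorem 7.2 needs the norm to be unknown, and it gives no bound for Euclidean distances computed from coordinates. Likewise, the entries in Theorem 5.2 are polynomially bounded only for fixed $k$. We leave open whether Monge matrices with polynomially bounded integer entries can be searched in fewer rounds when $k$ grows.
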